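# An Orbit-Counting Criterion for the Size-Independent Equivariant Strong Lottery Ticket Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network applies the same coefficients to inputs of every size $n$. The strong lottery tickets of Ferbach et al. (2023) do not inherit this property: each target coefficient costs about $\log(n/\epsilon)$ random ones, so no single random network is known to serve all sizes. We determine for which permutation groups one does. Finite-precision $G_n$-equivariant ReLU networks all have tickets valid at every size **if and only if $G_n$ has $n^{\Omega(1)}$ orbits on $k$-tuples for some fixed $k$**. More generally, with $M$ orbits, the price of accuracy is $\log(n/\epsilon)/\log(2M)$ parameters, up to logarithmic factors in this quantity and a change of tensor order. Our construction solves no Subset-Sum problem. The ticket uses weight sharing to measure and cancel the errors in its own random weights during the forward pass. As consequences, polynomially many ordered virtual nodes are necessary and sufficient for exact tickets on graphs of all sizes, and pruned random networks on ordered inputs decide exactly the languages in uniform $\mathsf{TC}^0$.

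## 1 Introduction

Pruning was introduced to make trained networks cheaper, but it can also replace training. Following the lottery ticket hypothesis of Frankle and Carbin (2019), Ramanujan et al. (2020) found accurate subnetworks inside untrained networks. This *strong lottery ticket hypothesis* (SLTH) was proved by Malach et al. (2020). Pensia et al. (2020) and Orseau et al. (2020) reduced the overparametrization to a logarithmic factor.

Ferbach et al. (2023) extended the theory to $G$-equivariant networks by pruning the coefficients of an equivariant basis. For permutation equivariant networks, their width bound contains the logarithm of the number of nodes. The reason is that a sum over $n$ nodes multiplies the error in a coefficient by $n$. A trained network that compares two counts is correct on graphs of any size, whereas a copy with slightly wrong weights eventually fails. Can one finite random equivariant network, under one mask, reproduce a target at every size?

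**Present Work.** We show that the answer depends on the number $M$ of orbits of the group on tuples.

- Theorem 1 constructs strong lottery tickets (SLTs) for all depth-$l$ targets with $P$ coefficients of $b$ bits. It uses $\tilde O(Pb+lJ)$ random parameters, where $J$ is a number of calibration rounds. Each round divides the error by roughly $M$. Accuracy is thus paid for once per layer rather than once per weight.
- Theorem 2 shows that $\log(n/\epsilon)/\log(64M)$ parameters are necessary at any depth, for every group, even for one target with coefficients $\pm1$.
- Together they characterize the groups that admit size-independent tickets (Corollary 1) and give the rate for the others (Corollary 2).
- On Boolean inputs the tickets make no errors. This gives a threshold for graph classification (Corollary 3) and an exact description of what pruning computes on strings (Corollary 4).

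## 2 Background and Related Work

**Notation and Convention.** Let $V=\{1,\dots,n\}$ with $n\ge2$. A tensor of order $j$ is an element of $\mathbb R^{V^j}$. We write $\sigma$ for the pointwise ReLU and $\|\cdot\|$ for the maximum norm. For $G\le\mathcal S_n$, let $M_k(G)$ be the number of orbits of $G$ on $V^k$. It is nondecreasing in $k$. Throughout, $\epsilon\in(0,1/4]$ and $\delta\in(0,1/2]$.

**Equivariance.** A *network* is a finite directed acyclic multigraph whose vertices, called *channels*, hold tensors. A connection $e$ from $c'$ to $c$ carries a coefficient $\theta_e$ and a $G$-equivariant matrix $B_e$ with nonnegative entries. Each non-input channel has incoming connections and computes
$$u_c=\sigma\Big(\sum_{e:\,c'\to c}\theta_eB_eu_{c'}\Big).$$
One channel is the output. The *order* of the network is its largest tensor order, and $\Theta$ is its number of coefficients. In a *random* network the coefficients are independent and uniform on $[-1,1]$. A *mask* sets some of them to zero.

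We consider a group $G_n\le\mathcal S_n$ for each $n$ in some infinite set. The graph, the coefficients and the mask do not depend on $n$.

The $\mathcal S_n$-equivariant linear maps of Maron et al. (2019) are spanned by the *partition maps* (Pan and Kondor, 2022; Godfrey et al., 2023). These are the $0/1$ matrices defined by a conjunction of equalities between indices. They include the identity, transpositions, sums, broadcasts and diagonals. A network of partition maps that receives fixed $G$-invariant tensors as extra inputs is $G$-equivariant under every mask.

**Targets.** Fix a layered architecture with $P$ connections, depth $l$, order $r$, equivariant $0/1$ matrices $B_e$, and one input tensor $x$. Let $\mathcal F$ be the set of networks with this architecture and integer coefficients of absolute value below $2^b$. Rational weights reduce to this case by homogeneity. A pruned network $\hat h$ *approximates $f$ within $\epsilon$ at size $n$* if, for some $g>0$,
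$$\max_{\|x\|\le1}\|\hat h(x)/g-f(x)\|\le\epsilon .$$
A global output scale is also allowed by Fischer and Burkholz (2021). It may depend on $n$, and Corollary 1 removes it for clipped outputs.

**Related Work on Strong Lottery Tickets.** Ferbach et al. (2023) approximate each coefficient by a subset sum, and Natale et al. (2024) control the sparsity of that construction. The lower bounds of Pensia et al. and Ferbach et al. count the masks needed to cover a continuum of targets. They say nothing about the cost of a single target. Kumar and Natale (2026) treat quantized dense networks. Kummer et al. (2025, 2026) obtain sparse graph networks that retain their distinguishing power on a finite dataset.

Fixed networks acting on all sizes have been studied with freely chosen weights (Barceló et al., 2020; Grohe, 2023; Levin and Díaz, 2024). Grohe relates graph networks to $\mathsf{TC}^0$. Adam-Day et al. (2023) prove zero-one laws that limit graph networks with generic weights.

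Two of our ideas have precedents in other fields. Correcting component errors by internal measurement is the principle of self-calibrating analog converters (Lee et al., 1984). Our lower bound estimates condition numbers as in smoothed analysis (Spielman and Teng, 2004).

## 3 Size-Independent SLTs for General Equivariant Nets

**Challenges in Adapting Proof Techniques.** A finite random network offers finitely many subset sums, so its effective coefficients have errors that do not shrink with $n$. Such errors are harmless when entries of one channel are added, because all of them receive the same factor. They matter in a subtraction. The two operands pass through different coefficients, and we obtain $\sigma(U(a)-\tau U(a'))$ for some $\tau\ne1$. We will try many corrections of $\tau$ in parallel and let the network select the right one. The candidates are indexed by orbits.

**Definition 1.** A *ruler* for $G$ is a nonempty set $\Lambda\subseteq V^k$ divided into linearly ordered $G$-invariant classes. Its *resolution* $\omega\in(0,1]$ is the size of a largest class divided by $|\Lambda|$.

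The orbit sizes on $V^k$ fall into at most $1+k\log_2n$ dyadic ranges. Ordering the orbits in the most populated range gives a ruler with
$$\omega\le\min\{1,\;L/M_k(G)\},\qquad L=2(1+k\log_2n).\tag{1}$$

**Overparametrized Network Shape.** Our random network uses only partition maps. Besides $x$ and the constant $1$, it receives fixed $G$-invariant $0/1$ tensors. These are the matrices $B_e$ of the target architecture, and the indicators of $\Lambda$, of its order and of one largest class. None depends on the target's coefficients.

We first design a deterministic *blueprint* with nominal coefficients. It works for all *admissible* coefficients. This means that each coefficient is within a constant relative distance $\rho$ of its nominal value, and that two coefficients per block avoid an exceptional set occupying at most half of their range. We then replace each connection by a diamond of parallel two-step paths, as in earlier SLT constructions.

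### 3.1 Theoretical Results

For a nonnegative tensor $U$, call $Y$ a *$\xi$-difference of $U$* if
$$
\begin{cases}
Y(a,a')=U(a)-U(a')+\xi U(a')&\text{when }U(a)\ge U(a'),\\
0\le Y(a,a')\le\xi U(a')&\text{when }U(a)<U(a').
\end{cases}
$$
In particular, $0\le Y(a,a')-\sigma(U(a)-U(a'))\le\xi U(a')$.

> **Lemma 1.** Fix rulers $\Lambda_n\subseteq V^k$ of resolution $\omega_n$. There is a block with $O(1)$ connections, reading $U\ge0$ and amplified copies of the ruler (§A.1), with the following property. For admissible coefficients and every $n$, its output is $g$ times a $\xi$-difference of $U$, where $g>0$ and $\xi\in(0,\omega_n/2]$ do not depend on $U$.

*Proof sketch.* The ruler supplies finely spaced multipliers $t$. One channel holds $\sigma(U(a)-\tau tU(a'))$ for all $(a,a',t)$, with a single unknown $\tau$. Its diagonal $a=a'$ is proportional to $\sigma(1-\tau t)$, which reveals the $t$ with $\tau t$ just below $1$. The next layers suppress all other $t$. The full proof is in §A.2. ∎

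The remaining error can be removed by the same block.

> **Lemma 2.** If $Y$ is a $\xi$-difference of $U$ and $Z$ is a $\xi'$-difference of $Y$, then $Y'(a,a')=Z((a,a'),(a',a'))$ is a $\xi\xi'$-difference of $U$.

*Proof.* We have $Y(a',a')=\xi U(a')$. If $U(a)\ge U(a')$, then $Y(a,a')-Y(a',a')=U(a)-U(a')\ge0$, so $Y'(a,a')=U(a)-U(a')+\xi\xi'U(a')$. Otherwise $Y(a,a')\le Y(a',a')$, so $0\le Y'(a,a')\le\xi\xi'U(a')$. ∎

Using $J$ blocks per target layer gives our main theorem, proved in §A.3.

> **Theorem 1.** Fix $\mathcal F$, rulers $\Lambda_n\subseteq V^k$ of resolution $\omega_n$, and an integer $J\ge1$. Put $s=Pb+lJ$. There is a layered random network $h$ of partition maps, of order $O(k+r+b+\log P)$ and depth $O(lJ)$, with
> $$\Theta=O\big(s\log(s/\delta)\big),$$
> for which the following holds with probability at least $1-\delta$. For every $f\in\mathcal F$ there is **one** mask under which $h$ approximates $f$, at **every** size $n$, within
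> $$4l\,\big(P2^{b+1}n^r\big)^l\,(\omega_n/2)^J .$$
> All implied constants are absolute.

The conclusion passes to any fully connected network of partition maps that contains $h$. The part of the mask that depends on $f$ is simply the binary expansion of its coefficients. There is no conflict with the $\Omega(P\log(1/\epsilon))$ bound of Ferbach et al., which concerns all real coefficients at once. Its counterpart here is the term $Pb$.

### 3.2 Lower Bound on the Overparametrization

Consider the following target on matrices. It is invariant under every $G\le\mathcal S_n$ and has three coefficients, all equal to $\pm1$:
$$f^\star(x)=\sum_{i,j}\sigma(x_{ij}-x_{ii}).$$

> **Theorem 2.** Let $h$ be any random $G$-equivariant network of order at most $k$ and depth $d$, with $\Theta$ coefficients and arbitrary nonnegative $G$-invariant extra inputs. Put $M=M_k(G)$. The probability that some mask approximates $f^\star$ within $\epsilon$ is at most
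> $$\left(\frac{4\epsilon}{n(n-1)}\,\min\Big\{(64M)^\Theta,\;4^\Theta(16M\Theta)^d\Big\}\right)^{1/2}.$$
> If $n\ge17$ and this probability is at least $1/2$, then $\Theta\ge\log(n/\epsilon)/\log(64M)$.

*Proof idea.* On an invariant input, each channel takes at most $M$ values. Fresh random coefficients rarely make one of them cancel to relative accuracy much finer than $1/M$. So each channel amplifies a small relative change in the input by about $M$ at most. See §B. ∎

Say that $(G_n)$ has *polynomially many orbits* if there are $k$ and $c>0$ such that $M_k(G_n)\ge n^c$ for all large $n$.

> **Corollary 1.** Let $(G_n)$ be any sequence of permutation groups.
>
> 1. Suppose it has polynomially many orbits, and fix $\mathcal F$, $K$ and $\delta$. One finite random network contains, with probability at least $1-\delta$, a ticket for each $f\in\mathcal F$ with error $n^{-K}$ at every size. For each fixed $\epsilon$, the same holds for $\min(f,1)$ with error $\epsilon$ and $g=1$.
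> 2. Otherwise, every finite random network almost surely has no mask that approximates $f^\star$, or $\min(f^\star,1)$, within $1/4$ at every size. At bounded order and depth, success with probability $1/2$ requires $\Theta=\Omega(\log n)$ for infinitely many $n$.

> **Corollary 2.** Fix $\mathcal F$ and $k\ge2$. For $n\ge17$ and $G\le\mathcal S_n$, put
> $$J^\star=\left\lceil\frac{\log(n/\epsilon)}{\log(2M_k(G))}\right\rceil .$$
> A random network of bounded order with $O(J^\star\log^2(2J^\star))$ parameters contains $\epsilon$-tickets for all of $\mathcal F$ with probability at least $1/2$. A network of order $k$ needs at least $J^\star/6$ parameters to do so for $f^\star$.

The upper bound uses an order larger than $k$. The two bounds describe the same rate whenever the numbers $2M_k(G)$ are polynomially related for different large fixed $k$. This holds in all the examples below. The corollaries are proved in §C.

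## 4 SLTs for Specific Choices of $G$

Applying the results only requires counting orbits.

| $G$ acting on $n$ points | $M_k(G)$, for large fixed $k$ | Order of $J^\star$, for fixed $\epsilon$ |
|---|---|---|
| Any group of order $n^{O(1)}$ | $n^{\Theta(1)}$ | $1$ |
| $\mathrm{GL}_d(q)$ on $\mathbb F_q^d$ | $q^{\Theta(1)}$ | $d$ |
| Symmetries of the cube $\{0,1\}^d$ | $d^{\Theta(1)}$ | $\log n/\log\log n$ |
| $\mathcal S_{n-m}$, fixing $m\le n/2$ points | $(m+2)^{\Theta(1)}$ | $\log n/\log(m+2)$ |
| $\mathcal S_n$ | bounded | $\log n$ |

The first row follows from $M_k(G)\ge n^k/|G|$. In the second, an orbit is determined by the linear relations among the $k$ vectors. In the third, it is determined by how often each column pattern occurs in the $k$ strings. In the last two, it is determined by the equalities among the entries and by which fixed points they are.

### 4.1 Convolutional and Steerable Targets

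The translations of a periodic grid form a group of order $n$. Adding right-angle rotations and reflections changes this by a constant factor. Corollary 1 therefore covers convolutional and regular steerable targets, including those with global sum pooling. For translations, ordering pairs of pixels by their displacement gives a ruler of resolution $1/n$. The ticket is exactly equivariant, although it is a higher-order network rather than an ordinary CNN.

### 4.2 Permutation Equivariant Nets

For $\mathcal S_n$, Theorem 2 shows that the parameter count must grow like $\log n$, as it does in Ferbach et al. Adding $m$ ordered virtual nodes removes this growth while keeping exact equivariance in the real nodes.

A *classifier* is a layered network with rational coefficients and equivariant $0/1$ matrices. Its inputs are the constant $1$ and any number of Boolean tensors, such as an adjacency matrix and node labels. It accepts when its scalar output is positive.

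> **Corollary 3.** Let $G_n=\mathcal S_{n-m}$ fix $m=m(n)\le n/2$ virtual nodes. If $m\ge n^{c}$ for some $c>0$ and all large $n$, then for every classifier there is a random network with $O(\log(1/\delta))$ parameters that, with probability at least $1-\delta$, contains a ticket making the same decision on every input of every size.
>
> Conversely, consider deciding whether a majority of the real nodes are marked. A random $G_n$-equivariant network of fixed order that contains a ticket for this task with probability at least $1/2$ has $\Omega(\log n/\log(m+2))$ parameters.

### 4.3 Ordered Inputs

Consider networks of partition maps whose inputs are a string $x\in\{0,1\}^n$, the constant $1$ and the order on positions.

> **Corollary 4.** For a language of strings of length at least two, the following are equivalent.
>
> 1. With positive probability, some fixed random network has a mask that decides it at all lengths.
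> 2. For every $\delta$, a random network with $O(\log(1/\delta))$ parameters has such a mask with probability at least $1-\delta$.
> 3. It belongs to DLOGTIME-uniform $\mathsf{TC}^0$.

The proof also shows that this is the class decided by networks with freely chosen rational weights. On ordered inputs, pruning and choosing rational weights therefore have the same power.

Some restriction on the target's weights is necessary. Real weights decide whether the fraction of ones exceeds $\alpha$ for every real $\alpha$, while uniform $\mathsf{TC}^0$ is countable.

## 5 Discussion

Symmetry plays two roles in these results. Weight sharing exposes one random coefficient to many test values, which allows a network to calibrate itself. A large group identifies these tests with each other, which limits what calibration can achieve. The number of orbits measures the balance.

The construction saves parameters rather than computation: its tensors have order $O(k+r+b+\log P)$, and we report no experiments. Real-valued data must enter through a single tensor. The lower bound assumes nonnegative basis matrices, as in the usual bases for permutation representations. A signed basis could contain an exact subtraction from the start.

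Three questions remain open. The first is whether the logarithmic gap in Corollary 2 can be closed. The second is how small the tensor order can be. The third is whether the criterion stays necessary for all groups when inputs are Boolean. Corollary 3 proves this only for symmetric groups with fixed points.

## A Proof of the Size-Independent SLT

### A.1 Exact operations with inexact coefficients

The blueprint is a chain of blocks of bounded depth, each reading only from the preceding one. Inserting identity connections makes it layered and increases its size by a constant factor.

Each nominal coefficient is multiplied by its own factor in $[1-\rho,1+\rho]$. The symbols $\tau,\tau_1,\dots$ denote products and quotients of boundedly many such factors. We fix the absolute constant $\rho$ so that all of them lie in $[0.99,1.01]$. They do not depend on $n$, on the input, or on the position in a tensor.

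**Labels.** Every internal channel has two leading indices $z,z'$, which we suppress. The slices for different pairs $(z,z')$ are processed separately, and only those with $z\ne z'$ matter. Within such a slice, tuples over $\{z,z'\}$ serve as binary labels. Saying that a tuple equals a given label is a conjunction of equalities.

Replace the ruler by $\Lambda\times\{z,z'\}^4$, ordered lexicographically, and keep the name $\Lambda$. Let $N$ be its size and $N_0$ the size of a largest class. Then $N_0/N=\omega_n/16$. Write $y'\prec y$ when $y',y\in\Lambda$ and $y'$ lies in an earlier class than $y$.

**Flags.** A *flag* of a relation is a channel that is at least $1/2$ on the relation and zero elsewhere. The $0/1$ inputs are flags. Partition maps with coefficient $2$ rename the indices of a flag or impose equalities on it. If $\chi$ and $\chi'$ are flags, then $\sigma(1-4\chi)$ flags the complement and $\sigma(2\chi+2\chi')$ flags the union. All of this remains true under the allowed perturbations.

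**Blockers.** A *blocker* of a relation is a positive multiple of a flag of its complement. The first block builds four of them: for $\Lambda$, for $\prec$, for one largest class, and for a relation $\mathcal W$ defined in §A.3. The first three take $O(1)$ connections. The channels that carry the simulated computation are called *signals*.

Blockers enter signals only with negative coefficients. Let $j$ bound the order of the signals. Since each later block has boundedly many connections, its signals are at most $n^{Cj}$ times the norm of its input signal, for an absolute integer $C$.

At the start of each such block, we multiply every blocker by $4n^{Cj}$, by broadcasting over $Cj$ new indices and summing. The initial signal will have norm at most $1/2$. By induction, each blocker is, off its relation, at least twice the norm of every signal in the current block.

**Gated sums.** Let $\chi$ be the blocker of $\mathcal R$, let $U$ be a signal, and let $\pi(a,a')$ select some of the indices of $(a,a')$. Three connections compute
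$$\sum_{a'}\sigma\big(U(\pi(a,a'))-\chi(a,a')\big).$$
With perturbed coefficients, the result is exactly
$$\tau\sum_{a':\,\mathcal R(a,a')}U(\pi(a,a')).\tag{2}$$
In this way we can multiply a signal by $N$, by $N_0$, or by the rank $t(y)=|\{y':y'\prec y\}|$, up to one common factor $\tau$.

### A.2 Proof of Lemma 1

Put $S=\sum_aU(a)$ and $H=4/\rho$. Using (2), the block nominally computes
$$
\begin{aligned}
T(a,a',y)&=\sigma\big(NU(a)-2t(y)U(a')\big),\\
D(y)&=\textstyle\sum_aT(a,a,y),\\
\Gamma^-(y)&=\sigma\big(N_0S-D(y)\big),\qquad\Gamma^+(y)=\sigma\big(D(y)-6N_0S\big),\\
Z(a,a')&=\textstyle\sum_{y\in\Lambda}\sigma\big(T(a,a',y)-Hn^{2k+10}(\Gamma^-(y)+\Gamma^+(y))\big).
\end{aligned}
$$
This takes $O(1)$ connections. With perturbed coefficients, there is a $\tau$ such that, writing $E(y)=N-2\tau t(y)$,
$$
\begin{aligned}
T(a,a',y)&=\tau_1\,\sigma\big(N(U(a)-U(a'))+E(y)U(a')\big),\\
D(y)&=\tau_2\,S\,\sigma(E(y)),\\
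\Gamma^-(y)&=\tau_3\,S\,\sigma\big(\alpha N_0-\sigma(E(y))\big),\\
\Gamma^+(y)&=\tau_4\,S\,\sigma\big(\sigma(E(y))-\beta N_0\big).
\end{aligned}
$$
Here $\alpha\in[0.99,1.01]$ and $\beta\in[5.94,6.06]$. Let
$$\mathcal O=\{y\in\Lambda:\alpha N_0\le E(y)\le\beta N_0\}.$$
This set does not depend on $U$.

**The set $\mathcal O$ is nonempty.** The rank starts at $0$ and rises in steps of at most $N_0$ to at least $N-N_0$. Since $N\ge16N_0$, the value $E$ falls from $N>\beta N_0$ to a negative number in steps of at most $2.02N_0$. It cannot skip an interval of length $(\beta-\alpha)N_0>4N_0$.

**The exceptional sets.** Put $\zeta_n=2/(HNn^2)$. We require, for all $n$ and all $y\in\Lambda$,
$$|\sigma(E(y))-\alpha N_0|\ge\zeta_n\quad\text{and}\quad|\sigma(E(y))-\beta N_0|\ge\zeta_n.\tag{3}$$
Let $\varphi$ be the factor on the last connection carrying $N_0S$ into $\Gamma^-$. Then $\alpha=\tau'\varphi$, and none of $\tau'$, $E$, $\beta$ depends on $\varphi$. The first condition in (3) excludes a set of values of $\varphi$ of measure at most
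$$\sum_{n\ge2}\frac{2N\zeta_n}{0.99}=\frac{4}{0.99H}\sum_{n\ge2}\frac1{n^2}<\rho .$$
The range of $\varphi$ has length $2\rho$. The same estimate applies to the connection carrying $N_0S$ into $\Gamma^+$. We call these two connections *special*. Condition (3) completes the definition of admissibility. It involves only the block's coefficients and the rulers.

**The output.** If $y\in\mathcal O$, then $\Gamma^\pm(y)=0$. If $y\in\Lambda\setminus\mathcal O$, then (3) and $N\le n^{k+4}$ show that the subtracted term in $Z$ is at least
$$0.9\,HN^2n^2S\zeta_n=1.8\,NS.$$
The positive term is at most $1.1\,NS$, so $y$ contributes zero. Consequently,
$$Z(a,a')=\frac g{|\mathcal O|}\sum_{y\in\mathcal O}\sigma\big(U(a)-U(a')+\xi_yU(a')\big),$$
where $g=\tau_5N|\mathcal O|$ and $\xi_y=E(y)/N\in(0,\omega_n/2]$.

Let $\xi$ be the mean of the $\xi_y$. If $U(a)\ge U(a')$, every argument of $\sigma$ is nonnegative, so $Z/g=U(a)-U(a')+\xi U(a')$. Otherwise each summand lies in $[0,\xi_yU(a')]$. Thus $Z/g$ is a $\xi$-difference of $U$. ∎

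### A.3 Proof of Theorem 1

**Step 1: storing the target in one channel.** Replace the target's input by two channels $c_+$ and $c_-$. Replace each connection leaving the input, with coefficient $w$, by one from $c_+$ with coefficient $w$ and one from $c_-$ with coefficient $-w$. If $c_+$ holds $x+\gamma$ and $c_-$ holds the constant $\gamma$, the target's function is unchanged. There are now at most $2P$ connections.

Give each channel and each connection a label of length $O(\log2P)$. The *address* of an activation is its channel's label followed by its index tuple, padded with $z$ to length $r$. A signal indexed by tuples of this length can hold all the activations.

The first layer of the blueprint computes $\sigma(Bx/8+1/4)$, where the partition map $B$ places $x$ at the addresses of $c_+$. This signal has norm at most $1/2$. Up to a positive factor, it equals the tensor $U_0$ that holds $x+\gamma$ at $c_+$ and $\gamma$ everywhere else, with $\gamma=2\tau$. Note that $0\le U_0\le4$.

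Let $W=W^+-W^-$ be the matrix on addresses formed by all the target's connections, separated by the sign of their coefficients. The operator norm of $W^++W^-$ is at most $Q=P2^{b+1}n^r$. Define $U_{i+1}=\sigma(WU_i)$. The target is layered, so for $i\ge1$ the tensor $U_i$ holds its layer-$i$ activations at their addresses. In particular, $U_l$ holds $f(x)$.

**Step 2: writing the coefficients in the mask.** Fix a connection $e$, a bit position $j\in\{0,\dots,b-1\}$ and a sign. Consider the relation on $(a,v,a',\ell,\ell')$ given by these conditions:

- $a$ and $a'$ are addresses in the head and tail of $e$, and the corresponding entry of $B_e$ is $1$;
- $v=z$ for the positive sign, and $v=z'$ for the negative sign;
- $\ell$ is the label of $e$;
- $\ell'\in V^b$ has $\ell'_{j+1}=z'$ and $\ell'_i=z$ for all $i>j+1$.

Its indicator is the image of the input tensor $B_e$ under one partition map. Connect all these at most $4Pb$ images to one channel, with coefficient $2$.

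Given $f$, keep such a connection exactly when the coefficient of $e$ has the given sign and bit $j$ of its absolute value is $1$. The channel then flags the union of the retained relations. Let $\mathcal W$ be this union, restricted to $z\ne z'$ and $\ell'\in\{z,z'\}^b$. Its blocker takes $O(b)$ further connections.

After this restriction, the retained relations are disjoint, and bit $j$ admits exactly $2^j$ values of $\ell'$. Hence the gated sum
$$U'(a,v)=\sum_{(a',\ell,\ell'):\,\mathcal W(a,v,a',\ell,\ell')}U(a')$$
satisfies $U'(\cdot,z)=W^+U$ and $U'(\cdot,z')=W^-U$. Both lie in one channel and receive the same factor $\tau$. The slices with $z=z'$ become zero and remain zero afterwards.

**Step 3: simulating the layers.** The broadcast $Y(p,p')=U'(p)$ is a $1$-difference of $U'$. Apply Lemmas 1 and 2 to it $J$ times, and read the entries $((a,z),(a,z'))$. The broadcast and all the selections are partition maps. Repeat this simulation of a layer $l$ times.

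Let $\hat U_i$ be the signal after $i$ repetitions, divided by its accumulated positive factor. That factor is independent of $x$ and is the same in every slice. With $\xi=(\omega_n/2)^J$, we have $\hat U_0=U_0$ and
$$0\le\hat U_{i+1}-\sigma(W\hat U_i)\le\xi\,W^-\hat U_i .$$
Induction gives $\|\hat U_i\|\le4Q^i$. Therefore
$$\|\hat U_{i+1}-U_{i+1}\|\le Q\,\|\hat U_i-U_i\|+4\xi Q^{i+1},$$
and so $\|\hat U_l-U_l\|\le4lQ^l\xi$.

One last partition map reads the output addresses and sums over $(z,z')$. This multiplies the overall factor by $n(n-1)$ and gives the stated error. The blueprint has $O(s)$ connections, depth $O(lJ)$ and order $O(k+r+b+\log P)$.

**Step 4: finding admissible coefficients.** Replace each blueprint connection, with matrix $B$ and source $u\ge0$, by parallel paths through fresh channels. A path with random coefficients $\lambda$ and $\mu$ contributes
$$\mu\,\sigma(\lambda Bu)=\mu\,\sigma(\lambda)\,Bu .$$
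The law of $\mu\sigma(\lambda)$ has a component with density $\frac14\ln(1/|t|)$ on $(-1,1)$. This density is bounded below on $[-1/2,1/2]$.

The admissible values of a connection form a set of measure at least $\rho$ inside an absolute interval $[-C_0,C_0]$. Group the paths into trials of $\lceil2C_0\rceil+2$ paths each. The total coefficient of a trial has a density component bounded below on that interval. Each trial is therefore admissible with probability at least an absolute constant $p>0$.

The two connections of Step 1 need separate treatment, because $x$ is signed. They share their fresh channels, so that a path contributes $\mu\,\sigma(\lambda Bx+\lambda')$. With constant probability, $\mu>0$ and $(\mu\lambda,\mu\lambda')$ is within the tolerance of $(1/8,1/4)$.

For each connection, keep one successful trial and prune the others. Treat the special connections last. Their exceptional sets are then fixed, and their trials are independent of the earlier choices. With $O(\log(s/\delta))$ trials per connection, a union bound shows that all connections succeed with probability at least $1-\delta$.

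This event does not depend on $f$ and covers all $n$. The deletions of Step 2 complete the mask. ∎

## B Lower Bound

Consider a network whose channels are vectors with at most $M$ entries, and whose inputs and matrices are nonnegative. Divide its non-input channels into groups $1,\dots,d$, so that each connection leads to a later group than the one it leaves. The inputs form group $0$. Let $\Theta_i\ge1$ be the number of connections entering group $i$.

An *$\eta$-perturbation* changes each entry of the inputs and matrices by a relative amount at most $\eta$. It also moves each unmasked coefficient by at most $\eta$ within $[-1,1]$.

> **Lemma 3.** Fix a mask. With probability at least
> $$1-\Big(\eta\prod_{i=1}^d16M\Theta_i\Big)^{1/2},$$
> every $\eta$-perturbation leaves all zero activations equal to zero and multiplies each other activation by a factor in $(0,2)$.

*Proof.* Write one entry of a preactivation as $F=\sum_e\theta_eA_e$, where $e$ ranges over the unmasked connections and $A_e\ge0$. Put $A=\sum_eA_e$. Let $\kappa_i\ge1$ be the largest ratio $A/|F|$ among the entries of group $i$ with $A>0$. Set $\kappa_i=1$ if there are none.

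Condition on the coefficients entering earlier groups. This fixes the $A_e$. If a channel has $q$ incoming connections, then some $A_e\ge A/q$. The event $A/|F|>t$ confines the corresponding $\theta_e$ to an interval of length $2q/t$, so it has probability at most $q/t$. A union bound over entries and channels gives, conditionally,
$$\Pr(\kappa_i>t)\le\frac{M\Theta_i}t,\qquad\mathbb E\sqrt{\kappa_i}\le\int_0^\infty\min\Big\{1,\frac{M\Theta_i}{t^2}\Big\}\,dt=2\sqrt{M\Theta_i}.$$
Define $\eta_0=\eta$ and $\eta_i=4\kappa_i\eta_{i-1}$. By Markov's inequality applied to $\sqrt{\eta_d}$, we have $\eta_d<1$ with the stated probability.

On this event, we show by induction that $|u'-u|\le\eta_iu$ for every activation in groups up to $i$, where primes denote perturbed values. This holds for the inputs. For an entry of group $i$, the induction hypothesis gives $|A_e'-A_e|\le3\eta_{i-1}A_e$. Hence
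$$|F'-F|\le(3\eta_{i-1}+\eta)A\le\eta_i|F| .$$
Since $\eta_i<1$, the numbers $F$ and $F'$ have the same sign or are both zero. Thus $|\sigma(F')-\sigma(F)|\le\eta_i\sigma(F)$. ∎

We use two choices of groups. With one channel per group, the product in Lemma 3 is at most $(16M)^\Theta$, because $16M\Theta_i\le(16M)^{\Theta_i}$. With channels grouped by depth, it is at most $(16M\Theta)^d$.

**Proof of Theorem 2.** Put $\eta=4\epsilon/(n(n-1))$. Let $x$ be the all-ones matrix, and let $x'$ be obtained by lowering its diagonal to $1-\eta$. Then $f^\star(x)=0$ and $f^\star(x')=4\epsilon$. A ticket must therefore satisfy
$$\hat h(x)\le g\epsilon\quad\text{and}\quad\hat h(x')\ge3g\epsilon .\tag{4}$$

Both inputs are $G$-invariant, so all activations are constant on orbits. On such tensors, $B_e$ acts through the nonnegative matrix
$$\bar B_e(O,O')=\sum_{a'\in O'}B_e(a,a'),\qquad a\in O,$$
indexed by orbits. We obtain a network with at most $M$ entries per channel, in which $x'$ is an $\eta$-perturbation of $x$. The inequalities (4) contradict the conclusion of Lemma 3. A union bound over the $2^\Theta$ masks proves the probability estimate.

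If that probability is at least $1/2$, then $(64M)^\Theta\ge n(n-1)/(16\epsilon)$. For $n\ge17$ this is at least $n/\epsilon$. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 1

**Part 1.** By (1), there is $c'>0$ with $\omega_n/2\le n^{-c'}$ for all $n$. The factor $1/2$ takes care of the finitely many small sizes. A large enough constant $J$ in Theorem 1 then gives error $n^{-K}$.

To remove the scale $g$, assume that $1/\epsilon$ is an integer. Add to the target an order-zero channel that carries $\gamma$ through all layers. Use a tolerance small in terms of $\epsilon$ for the two connections of Step 1, for the readout, and for the connections added below. This changes the number of paths in Step 4 by an amount independent of $n$.

For large constant $J$, the last signal yields two channels
$$F=g(f\pm\epsilon),\qquad F'=g(2\pm2\epsilon).$$
Here $g\ge g_0>0$ for all $n$, because $g$ is a product of $1/8$, boundedly many factors $\tau$, and positive integers. For $j=1,\dots,1/\epsilon$, compute
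$$\chi_j=\sigma\Big(1-\frac2{g_0\epsilon}\,\sigma\big(F-j\epsilon F'/2\big)\Big).$$
With the perturbations included, $\chi_j=1\pm\epsilon$ where $f\le(j-4)\epsilon$, and $\chi_j=0$ where $f\ge(j+5)\epsilon$. Everywhere, $0\le\chi_j\le1+\epsilon$. Hence
$$\sigma\Big(1-\epsilon\sum_j\chi_j\Big)=\min(f,1)\pm O(\epsilon).$$
Rescaling $\epsilon$ completes the proof.

**Part 2.** For each $k$ there is a subsequence along which $M_k(G_n)=n^{o(1)}$. Along it, the first bound of Theorem 2 tends to zero when $\Theta$ is fixed. When the depth is fixed, the second bound forces $\Theta=\Omega(\log n)$. The proof of Theorem 2 only uses inputs with $f^\star\le1$, so it applies to $\min(f^\star,1)$ as well. ∎

### C.2 Proof of Corollary 2

Write $M=M_k(G)$. The lower bound follows from Theorem 2, since $\log(64M)\le6\log(2M)$.

For the upper bound, Theorem 1 requires $J=O(1+\log(n/\epsilon)/\log(2/\omega))$, with $\omega$ given by (1). There are two cases.

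- If $M\ge L^2$, then $2/\omega\ge\sqrt{2M}$, so $J=O(J^\star)$.
- If $M<L^2$, then $J=O(\log(n/\epsilon))=O(J^\star\log L)$. Moreover $J^\star\ge\log n/\log(2L^2)$, which implies $\log L=O(\log(2J^\star))$.

In both cases $J=O(J^\star\log(2J^\star))$. Theorem 1 gives $\Theta=O(J\log(2J))$. ∎

### C.3 Proof of Corollary 3

**Upper bound.** Scale the classifier to have integer coefficients. Its output $f$ is then either $0$ or at least $1$. Regard it as a target whose only input is the scalar $1$, with an additional first layer whose matrices are the Boolean input tensors. Add a channel that carries $1$ to the last layer.

The blueprint reads the target's matrices as inputs. Its analysis never uses their invariance, and admissibility does not depend on them. One mask therefore works for all Boolean inputs.

Take the virtual nodes as the ruler, and a one-class ruler at the finitely many sizes with $m=0$. For constant $J$, the last signal yields $F=g(f\pm\frac18)$ and $F'=g(1\pm\frac18)$. Under the allowed perturbations, $\sigma(2F-F')$ is positive exactly when $f\ge1$. Since $s$ is constant, $\Theta=O(\log(1/\delta))$.

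**Lower bound.** Let the network have order $k$. Let $x$ mark $\lfloor(n-m)/2\rfloor$ real nodes, and let $x'$ mark one more.

The *type* of a tuple records its equalities, the identities of its virtual nodes, and the marks of its real nodes. Types are the orbits of the stabilizer of the input in $G_n$, so activations are constant on them. Each channel has at most $M=(m+k+2)^k$ types. For large $n$, the same types occur for $x$ and $x'$, and the inputs agree as functions of the type.

An entry of $B_e$ depends only on equalities and virtual nodes. So an entry of the induced matrix on types is a nonnegative combination of counts, with the same weights for $x$ and $x'$. Each count is the number of ways to extend a tuple to a given joint type. It is a product of at most $k$ factors $\nu-j$, where $j<2k$ and $\nu$ is the number of marked or of unmarked real nodes.

Each $\nu$ is at least $n/4-1$ and changes by one. The two networks on types therefore differ by an $\eta$-perturbation with $\eta=O(k/n)$. A ticket outputs zero on $x$ and a positive number on $x'$. By Lemma 3 and a union bound, it exists with probability at most $(\eta(64M)^\Theta)^{1/2}$. The bound on $\Theta$ follows. ∎

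### C.4 Proof of Corollary 4

We use two known facts.

- A language is in DLOGTIME-uniform $\mathsf{TC}^0$ exactly when it is definable in first-order logic with the order, the input predicate and the quantifier "for a majority of pairs" (Barrington et al., 1990).
- Comparison, multiplication and iterated addition of integers are in DLOGTIME-uniform $\mathsf{TC}^0$, and the class is closed under composition (Vollmer, 1999).

**$(3)\Rightarrow(2)$.** Translate the defining formula into a classifier with one $0/1$ channel per subformula. Negation is $\sigma(1-u)$ and conjunction is $\sigma(u+u'-1)$. For an integer $t$, the indicator of $t\ge1$ is $\sigma(\sigma(t)-\sigma(t-1))$. Taking $t=\sum_yu$ gives the existential quantifier. Taking $t=\sum_{y,y'}(2u-1)$ gives the majority quantifier.

Now apply the upper bound argument of §C.3, with the positions as a ruler of resolution $1/n$. No further inputs are needed. The flags of $V$ and of the target's partition maps come from the constant input. The flag of the least position, which serves as the largest class, comes from summing the order over one index and taking the complement.

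**$(2)\Rightarrow(1)$** is immediate.

**$(1)\Rightarrow(3)$.** There are finitely many masks, so one of them decides the language for a Borel set of coefficients of positive measure. By the Lebesgue density theorem, this set fills at least $90\%$ of some dyadic cube $I\subseteq[-1,1]^\Theta$ of side at most $1$.

For inputs of length $n$, cut each side of $I$ into $n^K$ equal parts, and round each point to the lower corner of its cell. Rounding is an $n^{-K}$-perturbation. If the network has order $k$, Lemma 3 applies with $M=n^k$. For a fixed input, rounding therefore changes the decision on a subset of $[-1,1]^\Theta$ of probability at most
$$\big(n^{-K}(16n^k)^\Theta\big)^{1/2}.$$
For a large enough constant $K$, this is less than a tenth of the probability of $I$, for all $n\ge2$.

Hence, on every input, at least $80\%$ of the $n^{K\Theta}$ grid points give the correct decision. After clearing denominators, evaluating the network at a grid point takes boundedly many rounds of multiplication, iterated addition and comparison, on integers of $O(\log n)$ bits. Evaluating all grid points in parallel and taking the majority decides the language in DLOGTIME-uniform $\mathsf{TC}^0$. The same evaluation at a single rational point shows that every network with rational weights decides a language in this class. ∎
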